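# When Is Soft-Thresholding Optimal among TFisher Tests? Global Optimality and Sharp Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The TFisher family combines $p$-values through a truncation parameter and a weighting parameter. For detecting a Gaussian mixture with signal proportion $\epsilon$ and signal strength $\mu$, Zhang, Tong, Landers and Wu showed that soft-thresholding locally maximizes their Bahadur efficiency if $\mu>0.85$ and a side condition holds. This paper solves the global problem. There is a constant $\mu_c<0.85$ above which a soft-thresholding statistic is the unique global maximizer, with no side condition, and below which no such statistic is a global maximizer. We also treat the exact Bahadur slope and the two power criteria for which only stationarity had been proved. Under the exact slope, soft-thresholding is globally optimal in an explicit region of $(\epsilon,\mu)$. As $\epsilon\to0$, its range of optimality starts at $\mu_c$ and ends at $\sqrt{2\log(1/\epsilon)}+\omega^*$, where $\omega^*\approx1.31$. Under the asymptotic power rate the range ends at $\kappa^*\sqrt{2\log(1/\epsilon)}$, where $\kappa^*\approx0.835$.

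## 1 Introduction

In meta-analysis and genetic association studies, evidence against a global null hypothesis is often spread over many $p$-values, only some of which carry signal. Fisher's statistic adds the logarithms of all of them. The truncated product method (Zaykin et al., 2002) keeps those below a cutoff. Zhang et al. (2018, 2020) placed both in the two-parameter TFisher family and recommended its soft-thresholding members, in which the contribution of a $p$-value falls continuously to zero at the cutoff.

The theory behind this recommendation is local. Theorem 1 of Zhang et al. (2018) provides a soft-thresholding stationary point of their Bahadur efficiency (BE) for $\mu>0.85$, and shows it to be a local maximum under a further inequality. Their Theorems 2 and 3 provide stationary points of the asymptotic power rate (APR) and the asymptotic power efficiency (APE). Global optimality and uniqueness were examined by grid search. Fang, Chang and Tseng (2022) later proved that hard- and soft-thresholding are both Bahadur optimal when the number of $p$-values is fixed and each study grows. That regime does not separate the two methods. We know of no global optimality theorem within the family when the number of $p$-values grows.

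We give such theorems, together with converses. Each criterion is recast as a problem of fitting the likelihood ratio by a function with one free knot. Comparing the two one-sided errors at an optimal knot is a classical device in spline approximation; see Barrow et al. (1978), whose uniqueness results concern convex functions. Our likelihood ratio is not convex on the relevant scale, and this is the source of the threshold $\mu_c$. We also use sign-change arguments in the manner of Karlin (1968), and Glaser's (1980) method for the shape of a hazard rate.

Section 2 sets up the problem and Section 3 states the results. Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 TFisher Tests and Hypotheses

### 2.1 Statistics and Hypotheses

For i.i.d. input statistics $X_1,\dots,X_n$, consider
$$H_0:X_i\sim N(0,1)\quad\text{vs.}\quad H_1:X_i\sim(1-\epsilon)N(0,1)+\epsilon N(\mu,1),$$
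where $0<\epsilon<1$ and $\mu>0$. The input $p$-values are $P_i=\bar\Phi(X_i)$, with $\bar\Phi=1-\Phi$. For $(\tau_1,\tau_2)\in(0,1]\times(0,\infty)$, the TFisher statistic is
$$W_n=2\sum_{i=1}^nY_i,\qquad Y_i=\log(\tau_2/P_i)\,I(P_i\le\tau_1).$$
We call it *soft* if $\tau_1=\tau_2$. Every choice with $\tau_1=1$ gives Fisher's test.

### 2.2 Efficiency Measures

Let $\Delta=E_1Y-E_0Y$, and let $\sigma_j^2$ be the variance of $Y$ under $H_j$. The BE, APR and APE of Zhang et al. (2018) are
$$c=\frac{\Delta^2}{\sigma_0^2},\qquad b=\frac{\Delta}{\sigma_1},\qquad a=\frac{z_\alpha\sigma_0-\sqrt n\,\Delta}{\sigma_1},$$
where $z_\alpha=\bar\Phi^{-1}(\alpha)$. Large $c$ and $b$, and small $a$, are desirable.

The quantity $c$ comes from a normal approximation to the null tail, so it is an approximate Bahadur slope. By Cramér's theorem and the strong law, $-2/n$ times the logarithm of the combined $p$-value converges under $H_1$ to the exact slope
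$$c_{\rm ex}=2\sup_{\theta\ge0}\{\theta E_1Y-\log E_0e^{\theta Y}\}.$$
The two differ. For Fisher's test, $c=\Delta^2$ while $c_{\rm ex}=2\{\Delta-\log(1+\Delta)\}$. We study both. Unless called local, a maximizer or minimizer is global over $(\tau_1,\tau_2)$.

## 3 Asymptotic Optimality for Signal Detection

Let $L(t)=\exp\{\mu\bar\Phi^{-1}(e^{-t})-\mu^2/2\}$ be the likelihood ratio of a signal at the $p$-value $e^{-t}$. Define
$$H(t)=\frac{\int_0^tL(x)e^{-x}dx}{1-e^{-t}},\qquad (A,B,C)(t)=\int_0^\infty(1,u,u^2)L(t+u)e^{-u}du .$$
A subscript $\epsilon$ means that $L$ is replaced by $L_\epsilon=1-\epsilon+\epsilon L$. To each of three criteria we attach a function $r(t)$ and a mean $M$.

| Criterion | $r$ | $M(u,v)$ |
|---|---|---|
| $c$ | $2A_\epsilon-B_\epsilon$ | $(u+v)/2$ |
| $c_{\rm ex}$ | $A_\epsilon^2/B_\epsilon$ | $(v-u)/\log(v/u)$ |
| $b$ | $(A_\epsilon C_\epsilon-B_\epsilon^2)/(C_\epsilon-B_\epsilon)$ | $2uv/(u+v)$ |

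**Lemma 1.** *Each of $c$, $c_{\rm ex}$ and $b$ attains its maximum. Every maximizer has $\tau_1<1$ and, at $t=-\log\tau_1$, is of one of two types:*

- *soft: $\tau_2=\tau_1$ and $r=H_\epsilon$;*
- *jump: $\tau_2>\tau_1$, $r>L_\epsilon$ and $M(H_\epsilon,r)=L_\epsilon$.*

In particular, Fisher's test is never optimal. The task is to decide which type wins.

### 3.1 Properties Based on Bahadur Efficiency

Let $g(\mu)=E\{-\log\bar\Phi(Z+\mu)\}$ with $Z\sim N(0,1)$, and let $\underline\mu$ solve $g(\underline\mu)=2$. This is the constant $\underline\mu\approx0.84865$ of Zhang et al. (2018). With $\delta(\tau)=\bar\Phi(\bar\Phi^{-1}(\tau)-\mu)-\tau$, their stationarity equation reads
$$\int_0^\tau\log(\tau/u)\,d\delta(u)=\frac{2-\tau}{1-\tau}\,\delta(\tau).\tag{1}$$

**Theorem 1.** *There is a constant $\mu_c\in[1/5,\underline\mu)$ such that the following hold for every $\epsilon$.*

*(i) If $\mu>\mu_c$, then $c$ has the unique maximizer $\tau_1=\tau_2=\tau^*$, where $\tau^*$ is the smallest root of (1) in $(0,1)$. This root is strictly decreasing in $\mu$, and it is the only root if $\mu\ge\underline\mu$.*

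*(ii) If $\mu<\mu_c$, then every maximizer of $c$ has $\tau_2>\tau_1$.*

The earlier local maximum is therefore global and unique, and its side condition is unnecessary. The range of $\mu$ is also strictly larger, and its endpoint cannot be lowered. The grid search of Zhang et al. (2018) suggests $\mu_c\approx0.78$.

### 3.2 Properties Based on the Exact Bahadur Slope

Write $h=\phi/\bar\Phi$ for the normal hazard rate, $\tilde\epsilon=\epsilon/(1-\epsilon)$, and $\mu_\epsilon=\sqrt{2\log(1/\epsilon)}$. Put
$$q(\mu)=\bar\Phi(\mu)\frac{q_1+q_2-1}{1/4-q_1q_2},\qquad q_1=\frac{\phi(0)}{h(\mu)},\quad q_2=\phi(0)h(\mu)+\frac{h'(\mu)}4 .$$
Define $\gamma^*\approx0.279$ and $\omega^*\approx1.31$ by
$$\gamma^*=\max_{w>0}\frac{2\{w-2+(2+w)e^{-w}\}}{w^2},\qquad h'(-\omega^*)=\gamma^*.$$

**Theorem 2.** *(i) If $\tilde\epsilon\le\min\{g(\mu)-2,\ q(\mu)\}$, every maximizer of $c_{\rm ex}$ is soft.*

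*(ii) For each $\eta>0$ there is $\epsilon_0>0$ such that the following hold for $\epsilon<\epsilon_0$. Every maximizer of $c_{\rm ex}$ is soft if*
$$\mu_c+\eta\le\mu\le\mu_\epsilon+\omega^*-\eta.$$
*No maximizer is soft if $\mu\le\mu_c-\eta$ or $\mu\ge\mu_\epsilon+\omega^*+\eta$.*

Part (i) covers, for example, $\epsilon\le0.18$ at $\mu=1$, $\epsilon\le0.21$ at $\mu=1.5$, and $\epsilon\le0.12$ at $\mu=2$. Part (ii) shows a second transition that the approximate slope misses: very strong signals again favor a jump at the cutoff.

### 3.3 Properties Based on Asymptotic Power Efficiency

The APE reduces to the APR at a smaller signal proportion. The condition on $n$ below says exactly that some TFisher test has asymptotic power $\bar\Phi(a)>1/2$.

**Lemma 2.** *Let $0<\alpha<1/2$ and $n\max c>z_\alpha^2$. Then $a$ attains its minimum, and each minimizer at $(\epsilon,\mu)$ maximizes $b$ at $(\lambda\epsilon,\mu)$ for some $\lambda\in(0,1)$.*

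For $s>1$ and $x>0$, let
$$F_s(x)=x^{(s-2)/(s-1)}\frac{(s-1)^2+1+sx}{1+2(s-1+1/s)x+x^2}.$$
Define
$$s^*=\inf\{s>2:\max_xF_s(x)>F_s(1-2/s)\},\qquad \kappa^*=\sqrt{\frac{s^*-1}{s^*+1}}.$$
We prove that $5\le s^*\le6$. Numerically, $s^*\approx5.61$ and $\kappa^*\approx0.835$.

**Theorem 3.** *For each $\eta>0$ there is $\epsilon_0>0$ such that the following hold for $\epsilon<\epsilon_0$ and all $(n,\alpha)$ as in Lemma 2.*

*(i) If $\mu_c+\eta\le\mu\le(\kappa^*-\eta)\mu_\epsilon$, all maximizers of $b$ and all minimizers of $a$ are soft.*

*(ii) If $\mu\le\mu_c-\eta$, none of them is soft.*

*(iii) If $\mu\ge(\kappa^*+\eta)\mu_\epsilon$, no maximizer of $b$ is soft. For $n$ large enough, depending on $(\epsilon,\mu,\alpha)$, no minimizer of $a$ is soft.*

## 4 Discussion

For sparse signals of moderate strength, all four criteria select soft-thresholding, so nothing is lost by searching only along $\tau_1=\tau_2$. The criteria share the lower boundary $\mu_c$ but disagree for strong signals. The approximate slope has no upper boundary, the exact slope has one just above $\mu_\epsilon$, and the APR has one at a fixed fraction of $\mu_\epsilon$.

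The results concern one-sided $p$-values and optimality within the TFisher family. The boundaries in Theorems 2(ii) and 3 are limits as $\epsilon\to0$, and we have not determined them at fixed $\epsilon$. The value $0.78$ for $\mu_c$ remains numerical; the enclosure proved here is $[1/5,\underline\mu)$.

## 5 Supplementary Materials

### 5.1 Preliminary Facts

Put $m(z)=h(z)-z$. Given $Z>y$, the excess $G=Z-y$ has mean $m(y)$ and variance $1-h'(y)$. By Sampford (1953), on the whole real line,
$$0<h'=hm<1,\qquad h''=h\{m^2-(1-h')\}>0.\tag{2}$$
Thus $m$ decreases from $\infty$ to $0$, $h'$ increases from $0$ to $1$, and $h$ is log-concave.

Along with $t$ we use the coordinates $\tau=e^{-t}$, $z=\bar\Phi^{-1}(\tau)$ and $y=z-\mu$. Since $dt/dz=h(z)$,
$$\frac{L'}L=\frac{\mu}{h(z)},\quad \frac{L''}L=\frac{\mu\{\mu-m(z)\}}{h(z)^2},\quad \frac AL=\frac{h(z)}{h(y)},\quad H=\frac{\Phi(y)}{\Phi(z)}=L\frac{h(-z)}{h(-y)}.\tag{3}$$
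With or without the subscript $\epsilon$,
$$A'=A-L,\qquad B'=B-A,\qquad C'=C-2B.\tag{4}$$
For $t>0$ we have $H<1$ and $H<L<A<B<C/2$. At $t=0$ we have $H=L=0$, $A=1$ and $B=g(\mu)$. All five functions are $e^{o(t)}$ at infinity.

By (3), $L$ is log-concave. Hence the densities proportional to $L(t+u)e^{-u}$, $u>0$, decrease in likelihood ratio order as $t$ grows. Together with (4), this gives
$$A/L,\ B/A,\ C/B\ \text{ decrease in }t,\qquad C/(2B)\le B/A\le A/L.\tag{5}$$

Let $\Gamma=\int_0^Gh(z+u)du$, so that $B/A=E\Gamma$ and $C/A=E\Gamma^2$. By (2), $0\le\Gamma-h(z)G\le G^2/2$ and $EG^2\le2m(y)^2$. Therefore
$$\frac BA\ge h(z)m(y),\qquad 0\le\frac{LB}{A^2}-h'(y)\le\frac{h(y)m(y)^2}{h(z)},\tag{6}$$
where $hm^2$ is bounded on the real line.

With $k=E\Gamma/EG$, the variable $\Gamma-kG$ has mean zero and changes sign once, from negative to positive, as $G$ increases. Multiplying by the increasing function $\Gamma+kG$ gives $E\Gamma^2\ge k^2EG^2$. Equivalently,
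$$\frac{AC}{AC-B^2}\le K(y):=1+\frac{m(y)^2}{1-h'(y)}.\tag{7}$$
The function $K$ is continuous, tends to $2$ as $y\to\infty$, and is $O(y^2)$ as $y\to-\infty$.

Finally, set $U=L-H$ and $V=L-2A+B=B''$.

### 5.2 Proofs for Lemmas and Theorems

#### Proof of Lemma 1

Put $T=-\log P$ and $d=\log(\tau_2/\tau_1)$, so that $Y=(T-t+d)I(T\ge t)$. For the three criteria take, respectively,
$$\Psi(f,\ell)=2f\ell-f^2-1,\qquad 2(f\ell-e^f+1),\qquad 2f-f^2\ell-1 .$$
Maximize $E_0\Psi(f,L_\epsilon(T))$ over $f=\theta_0+\theta Y$. The values are $c$, the supremum defining $c_{\rm ex}$ with $\theta$ unrestricted, and $b^2$. The optimal $\theta$ has the sign of $\Delta$, $\Delta$ and $-\Delta$, respectively.

Now fix $t>0$ and maximize over all $f$ that are constant on $[0,t)$ and affine on $[t,\infty)$. By strict concavity, the score equations identify the unique solution. Its left value, its right limit at $t$, and its slope are
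$$(H_\epsilon,\ r,\ B_\epsilon-A_\epsilon),\qquad\Big(\log H_\epsilon,\ \log r,\ 1-\frac{A_\epsilon}{B_\epsilon}\Big),\qquad\Big(\frac1{H_\epsilon},\ \frac1r,\ \frac{A_\epsilon-B_\epsilon}{A_\epsilon C_\epsilon-B_\epsilon^2}\Big).$$
The slope is nonzero and has the sign corresponding to $\Delta>0$. So exactly one $d$ is optimal for this $t$, and it has the sign of $r-H_\epsilon$.

Let $\Pi(t)$ be the resulting value of $c$, $c_{\rm ex}$ or $b^2$. It is jointly continuous in $(t,\mu)$, including at $t=0$, where it is Fisher's value. By the envelope theorem, $e^t\Pi'(t)=\Psi(f(t-),L_\epsilon)-\Psi(f(t+),L_\epsilon)$. In the three cases this equals
$$\begin{gathered}(r-H_\epsilon)(H_\epsilon+r-2L_\epsilon)=\epsilon^2(V^2-U^2),\\ 2\{r-H_\epsilon-L_\epsilon\log(r/H_\epsilon)\},\\ L_\epsilon\{(1/r-1/L_\epsilon)^2-(1/H_\epsilon-1/L_\epsilon)^2\}.\end{gathered}\tag{8}$$
Each expression has the sign of $(r-H_\epsilon)\{M(H_\epsilon,r)-L_\epsilon\}$.

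The difference $r-(2A_\epsilon-B_\epsilon)$ equals, respectively, $0$, $(B_\epsilon-A_\epsilon)^2/B_\epsilon$ and $(B_\epsilon-A_\epsilon)(C_\epsilon-2B_\epsilon)/(C_\epsilon-B_\epsilon)$. From this and $A_\epsilon<B_\epsilon$,
$$L_\epsilon-\epsilon V\le r\le A_\epsilon,\qquad r=L_\epsilon-\epsilon V+O(\epsilon^2),\tag{9}$$
with a remainder that is uniform for bounded $(t,\mu)$.

As $t\to\infty$, (3) and (5) give $A/L\to1$, $B/L\to1$ and $H/L\to0$. Then (9) gives $r>H_\epsilon$ and $H_\epsilon+r<2L_\epsilon$. Each $M$ is at most the arithmetic mean, so $\Pi'<0$ for large $t$. This is uniform for $\mu$ in compact subsets of $(0,\infty)$.

As $t\downarrow0$, both $H_\epsilon$ and $L_\epsilon$ tend to $1-\epsilon$. If $r(0)\ne1-\epsilon$, the two factors determining the sign of $\Pi'$ agree in sign. If $r(0)=1-\epsilon$, then $r=1-\epsilon+O(t)$, whereas $H/t\sim\Phi(z-\mu)/\Phi(z)^2\to\infty$. In that case $r<H_\epsilon<L_\epsilon$ for small $t$. Either way $\Pi'>0$ near $0$.

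So the maximum is attained, and only at interior zeros of $\Pi'$. These are of the two stated types. ∎

#### Proof of Theorem 1

By (8), the maximizers do not depend on $\epsilon$. A soft maximizer has $V=U>0$, and a jump maximizer has $V=-U<0$.

*Step 1: if $V(t)\ge0$, then $V>0$ on $(t,\infty)$.* By (4), $(e^{-t}V)''=e^{-t}L''$. By (3), $e^{-t}V$ is therefore strictly concave and then strictly convex. It tends to zero, so it is positive on the convex part, including the inflection point. Concavity on the first part gives the claim.

Since $V(0)=g(\mu)-2$, all maximizers are soft when $\mu\ge\underline\mu$.

*Step 2: the roots of (1).* Let
$$\sigma=\sqrt{\tau(2-\tau)},\qquad w=(1-\tau)\sqrt{\tau/(2-\tau)},\qquad \rho=\delta/w.$$
The left side of (1) is $D=e^{-t}(B-1)$, and $\delta=e^{-t}(A-1)$. So (1) says that
$$f:=\sigma\rho-D=e^{-t}(U-V)$$
vanishes. From $dD/dt=-\delta$ and $d\sigma/dt=-w$ we get $df/dt=\sigma\,d\rho/dt$.

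The second derivatives in $\tau$ are $\delta''=-\mu L/\phi(z)$ and $w''=-(1+\tau)\tau^{-3/2}(2-\tau)^{-5/2}$. Their ratio $Q=\delta''/w''$ satisfies $d\log Q/dz=\mu-\psi(z)$, where
$$\psi(z)=\tfrac32h(z)-z-\phi(z)k(\tau),\qquad k(\tau)=\frac5{2(2-\tau)}+\frac1{1+\tau}.$$
We claim that $\psi$ strictly decreases and then strictly increases. We have
$$\psi'=\tfrac32h'-1+\phi\,(zk+\phi k'),\qquad \psi''=\tfrac32h''+\phi\,\{(1-z^2)k-3z\phi k'-\phi^2k''\}.$$
Here $h'(0)=2/\pi$, $k(\frac12)=\frac73$, $k'(\frac12)=\frac23$ and $k'(1)=\frac94$. Also $0<k''\le\frac{21}8$ on $[0,\frac12]$, and $0<k''\le\frac{21}4$ on $[\frac12,1]$.

- For $z\le-1$, both $\frac32h'-1$ and $zk+\phi k'$ are negative. So $\psi'<0$.
- For $-1\le z\le0$, $\psi''/\phi>\frac73(1-z^2)+2|z|\phi-\frac{21}4\phi^2$. If $|z|\le0.8$, the first term is at least $0.84>21/(8\pi)$. Otherwise $2|z|>1.6>\frac{21}4\phi$. So $\psi''>0$.
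- For $z\ge0$, we have $k\ge2$ and $k'\ge\frac23-\frac{21}8\phi(0)z$. Hence $zk+\phi k'\ge\frac32z+\frac23\phi>0.26$. On $[0,1]$, $\phi>0.24$ and $\frac32h'-1>-0.05$. On $[1,\infty)$, $h'\ge h'(1)>\frac23$. So $\psi'>0$.

This proves the claim. Convexity on $[-1,0]$ also gives
$$\min\psi\ge\psi(0)-\psi'(0)=\tfrac23\phi(0)+1-\tfrac{10}{3\pi}>\tfrac15 .$$
Since $\psi(\pm\infty)=\infty$, $Q$ runs from $\infty$ to $0$ as $t$ increases. It is decreasing if $\mu\le\min\psi$. Otherwise it decreases, increases and decreases again.

Suppose $\rho$ has a critical point $t_1$, with value $\lambda$. Then $\delta-\lambda w$ has a double zero there and also vanishes at $\tau=0$ and $\tau=1$. Its second derivative $w''(Q-\lambda)$ must change sign on each side of $t_1$. Hence $Q=\lambda$ has three roots, and $t_1$ lies between the outer two.

The middle root $t_m(\lambda)$ increases with $\lambda$. By the sign of $w''(Q-\lambda)$, a local maximum of $\rho$ requires $t_1\ge t_m(\lambda)$, and a local minimum requires $t_1\le t_m(\lambda)$. Suppose a local maximum at $t_1$ were followed by an adjacent local minimum at $t_2$, with values $\lambda_1>\lambda_2$. Then
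$$t_2\le t_m(\lambda_2)<t_m(\lambda_1)\le t_1,$$
which is impossible.

Now $\rho$ is analytic and positive, and it tends to zero. So $\rho$, and with it $f$, strictly decreases, increases and decreases, where the first stage or the first two may be absent. Also $f(\infty)=0$. It follows that $\{t\ge0:f\le0\}$ is empty or a compact interval, with $f<0$ in its interior.

Near a soft maximizer $U+V>0$, so $\Pi'$ has the sign of $-f$. We draw three conclusions.

- A soft maximizer is the largest zero of $f$, that is, the smallest root of (1).
- If $\mu\ge\underline\mu$, then $f(0)\le0$, so this is the only positive zero.
- If $\mu\le1/5$, then $\rho$ has no critical point, so $U>V$ everywhere.

*Step 3: increasing $\mu$.* Suppose a soft maximizer at $\mu$ has knot $t_2$. Let $\nu>\mu$, and let $t_1$ be the knot of any maximizer at $\nu$. We show that $t_1>t_2$ and that this maximizer is soft. In this step, subscripts $\mu$ and $\nu$ indicate the signal strength.

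The ratio $L_\nu'/L_\mu'$ is strictly increasing. So if a function $J$ is nonpositive before some point and positive after it, then
$$\int_0^\infty L_\mu'J\ge0\quad\Longrightarrow\quad\int_0^\infty L_\nu'J>0.\tag{10}$$
Integration by parts gives $(V-U)(t)=\int L'J$, where $J(x)=-(1-e^{-x})/(1-e^{-t})$ for $x<t$ and $J(x)=(x-t-1)e^{t-x}$ for $x>t$. By (10), $V_\nu(t_2)>U_\nu(t_2)>0$. In particular $t_1\ne t_2$.

Suppose $t_1<t_2$. Let $Z_1$ and $Z_2$ be the two summands as functions of $T$, standardized under $H_0$. Both are nondecreasing by Lemma 1. The difference $N=Z_2-Z_1$ is nonconstant, nonincreasing on $[0,t_2]$, and affine afterwards. Its final slope must be positive. Otherwise $N$ would be nonincreasing and $\mathrm{Cov}_0(N,Z_1+Z_2)<0$, whereas this covariance is zero.

Since $E_0N=0$, the function $J(x)=\int_x^\infty N(u)e^{-u}du$ then has the sign pattern required in (10). Moreover $\int L'J=E_0(LN)$. Optimality of $Z_2$ at $\mu$ gives $E_0(L_\mu N)\ge0$. Hence $E_0(L_\nu N)>0$, contradicting the optimality of $Z_1$ at $\nu$.

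So $t_1>t_2$. Step 1 gives $V_\nu(t_1)>0$, and the maximizer is soft.

*Step 4: conclusion.* Let $\mu_c$ be the infimum of those $\mu$ that have a soft maximizer. Steps 1–3 give (i), (ii) and $1/5\le\mu_c\le\underline\mu$.

If $\mu_c=\underline\mu$, take jump maximizers along a sequence $\mu\uparrow\underline\mu$. Their knots are bounded, so they accumulate at a maximizer for $\underline\mu$ with $V\le0$. Lemma 1 and Step 1 exclude this. Hence $\mu_c<\underline\mu$. ∎

#### Proof of Theorem 2(i)

The hypothesis implies $\mu>\underline\mu$. We exclude jump maximizers in two ranges.

*The range $y\le0$.* We first show that $\{t\ge0:r\le L_\epsilon\}$ is an interval. Let $(f_0,f_1,f_2)=e^{-t}(L_\epsilon,A_\epsilon,B_\epsilon)$, so that $f_{j+1}'=-f_j$, and put $\eta_j=-f_j'/f_j$. By (3),
$$\eta_0'\le0\iff\tilde\epsilon L\le\mu/m(z)-1.$$
On the half-line where $m(z)<\mu$,
$$\frac d{dz}\{\log(\mu/m-1)-\mu z\}=\frac{\mu}{\mu-m}\Big(\frac1m-z-\mu\Big),$$
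and $1/m-z$ is decreasing by (2). So $\eta_0'$ is positive except on a bounded, possibly empty, interval, where it is nonpositive.

This sign pattern is preserved by multiplication by a positive function and by integration over $(t,\infty)$. Differentiation verifies that
$$f_{j+1}(\eta_{j+1}-\eta_j)=\int_t^\infty\eta_j'f_{j+1},\qquad \eta_{j+1}'=\eta_{j+1}(\eta_{j+1}-\eta_j).$$
The pattern therefore passes to $\eta_1'$, and then to $\eta_2-\eta_1$. The latter has the sign of $r-L_\epsilon$, which proves the interval property.

Next, $r\le L_\epsilon$ is equivalent to $L-2A+B\ge\tilde\epsilon(A^2-LB)$. At $t=0$ this reads $\tilde\epsilon\le g(\mu)-2$. At $y=0$ we have $e^{-t}L=q_1$ and $e^{-t}A=\frac12$, and convexity of $h$ gives
$$e^{-t}B=\int_0^\infty\bar\Phi(u)h(u+\mu)\,du\ge q_2 .$$
Also $q_1q_2=1/(2\pi)+\phi(0)m(\mu)/4\le3/(4\pi)<1/4$. So $\tilde\epsilon\le q(\mu)$ implies $r\le L_\epsilon$ at $y=0$. Hence $r\le L_\epsilon$ throughout $y\le0$, which excludes a jump there.

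*The range $y\ge0$.* Convexity of $(u,v)\mapsto u^2/v$ gives
$$r\le1-\epsilon+\epsilon A^2/B.\tag{11}$$
A jump requires $H_\epsilon+r\ge2L_\epsilon$, so it suffices to prove $H/L+A^2/(LB)<2$. By (3) and the log-concavity of $h$,
$$H/L\le e^{-\mu^2/2}/\{2\Phi(\mu)\},\qquad A/L\le h(\mu)/h(0).$$
If $\mu\ge1$, then $H/L<0.37$, and (6) gives $A^2/(LB)\le\pi/2$. If $\underline\mu<\mu<1$, then $H/L<2/3$ and $1<A/L<2$. Since $V>0$, in this case $A^2/(LB)<A^2/\{L(2A-L)\}<4/3$. The sum is below $2$ in both cases. ∎

#### Proof of Theorem 2(ii)

It suffices to consider sequences with $\epsilon\to0$, and we may pass to subsequences.

*Step 1: bounded $\mu$.* This step applies to both $c_{\rm ex}$ and $b$. If $\mu\le1/5$, then $U>V$ and (9) give $r>H_\epsilon$ everywhere, so no maximizer is soft.

Otherwise let $\mu\to\mu_0\in(0,\infty)$, with $\mu_0\ne\mu_c$. The maximizing knots are bounded, by the proof of Lemma 1. By (8) and (9), $\epsilon^{-2}\Pi'\to e^{-t}(V^2-U^2)$ uniformly on bounded intervals. So the knots accumulate only at maximizers of $c$ for $\mu_0$.

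If $\mu_0>\mu_c$, then $V>0$ at such a point, and (9) gives $r<L_\epsilon$ eventually. This excludes jumps. If $\mu_0<\mu_c$, then $V<0$, and $r>L_\epsilon>H_\epsilon$ eventually. This excludes soft maximizers.

*Step 2: a local limit.* Let $\mu\to\infty$ and $\mu-\mu_\epsilon\to\omega\in[-\infty,\infty]$. If $\omega=-\infty$, part (i) applies, because $\epsilon e^{\mu^2/2}\to0$ and $q(\mu)e^{\mu^2/2}\to2/(\pi-2)$. So assume $\omega>-\infty$. Put $\gamma=h'(-\omega)$, with $\gamma=0$ if $\omega=\infty$.

The function $R=A^2/B$ is increasing by (5), and $L\le R\le A\le e^t$. Define $t_*$ by $\epsilon R(t_*)=1$. Then $t_*\to\infty$. We have
$$\epsilon L=e^{\mu(y-y_0)},\qquad y_0=(\mu_\epsilon^2-\mu^2)/(2\mu)\to-\omega.$$
By (6), at fixed $y$ the quantity $\epsilon R$ tends to $\infty$ if $y>-\omega$, and to $0$ if $y<-\omega$. Hence $y(t_*)\to-\omega$.

Write $t=t_*+w$. The following limits are locally uniform in $w$. Since $dz/dt\to0$, (5) and (6) give $L/R\to\gamma$ and $L/A\le A/B\to0$. Thus $R'/R=1-2L/A+A/B\to1$, and
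$$\epsilon R\to e^w,\qquad \epsilon A\to\infty,\qquad r\to e^w,\qquad L_\epsilon\to1+\gamma e^w,\qquad H_\epsilon\to1.$$
Integrating (8) yields
$$\tfrac12e^{t_*}\{\Pi(t_*+w)-\Pi(t_*)\}\to S(w):=w-2+(2+w)e^{-w}-\tfrac12\gamma w^2.\tag{12}$$

*Step 3: locating the maximizers.* Every maximizer has $r>1-\epsilon$, which is equivalent to $2A/B+\tilde\epsilon R>1$. The left side increases in $t$ and tends to $e^w$. So all maximizers have $w\ge-o(1)$.

A soft maximizer also has
$$1>r\ge\epsilon R\cdot\frac{\epsilon B}{1+\epsilon B}.$$
This lower bound increases in $t$ and tends to $e^w$. So soft maximizers have $w\to0$.

If $\omega>\omega^*$, then $\gamma<\gamma^*$, and $S(w)>S(0)$ for some $w>0$. By (12), eventually no maximizer is soft.

If $\omega<\omega^*$, then $\gamma>\gamma^*$, and $S<0$ on $(0,\infty)$. For all $t\ge t_*$, (6) and (11) give $r\le2L_\epsilon/\gamma$ eventually. A jump maximizer in this range satisfies
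$$L_\epsilon\le M(1,2L_\epsilon/\gamma)<\frac{2L_\epsilon/\gamma}{\log(2L_\epsilon/\gamma)}.$$
So $L_\epsilon$ is bounded there, and hence $w$ is bounded. By (12), jump maximizers must have $w\to0$. But then $r\to1$ and $L_\epsilon\to1+\gamma$, contradicting $r>L_\epsilon$. ∎

#### Proof of Lemma 2

Let $k=-\inf a$. The assumption gives $k>0$, and $k\le\sqrt n\max b<\infty$. The ratio $J=\sqrt n\Delta/(z_\alpha\sigma_0+k\sigma_1)$ has supremum $1$, and it equals $1$ exactly at minimizers of $a$. Restrict attention to $\Delta>0$. By the Cauchy–Schwarz inequality,
$$J^2=\max_{0<\lambda<1}\frac{n\beta_\lambda}{z_\alpha^2/(1-\lambda)+k^2/\lambda},\qquad \beta_\lambda=\frac{\Delta^2}{(1-\lambda)\sigma_0^2+\lambda\sigma_1^2}.$$
At signal proportion $\lambda\epsilon$, the squared APR is $\lambda^2\beta_\lambda/\{1+\lambda(1-\lambda)\beta_\lambda\}$. This is strictly increasing in $\beta_\lambda$. By Lemma 1, $\beta_\lambda$ therefore attains its maximum over $(\tau_1,\tau_2)$.

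That maximum is bounded in $\lambda$, because $\beta_\lambda\le\max(c,b^2)$. It is continuous on $(0,1)$, because its reciprocal is concave. The denominator in $J^2$ diverges at both endpoints. So the joint supremum over $(\lambda,\tau_1,\tau_2)$ is attained, and every pair with $J=1$ maximizes some $\beta_\lambda$. ∎

#### Proof of Theorem 3

We first treat $b$, along sequences with $\epsilon\to0$. Bounded $\mu$ was handled in Step 1 of the proof of Theorem 2(ii). So let $\mu\to\infty$ and $\mu/\mu_\epsilon\to\kappa\in[0,\infty]$. Then
$$\epsilon L=e^{\mu(z-z_0)},\qquad z_0/\mu\to\zeta_0=(1+\kappa^{-2})/2.$$
Expanding the definition of $r$ shows that, for any real $u$,
$$r-(1-\epsilon+\epsilon u)\ \text{ has the sign of }\ \tilde\epsilon\{AC-B^2-u(C-B)\}-(B-2A+u).\tag{13}$$

*Step 1: a local limit.* Suppose $z/\mu\to\zeta\in(1,\infty)$, and put $s=\zeta/(\zeta-1)$. By (3) and dominated convergence,
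$$L(t+w)/L(t)\to e^{w/\zeta},\qquad (H,A,B,C)/L\to(0,s,s^2,2s^3).\tag{14}$$
Suppose also that $s^2\epsilon L(t)\to x\in(0,\infty)$. The fitted function in Lemma 1 gives
$$\Pi=e^{-t}\Big\{\frac{A_\epsilon-1}{H_\epsilon}+\frac{A_\epsilon-2B_\epsilon+C_\epsilon}{A_\epsilon C_\epsilon-B_\epsilon^2}-1\Big\}.$$
Substituting (14) yields $\Pi(t+w)/\Pi(t)\to F_s(xe^{w/\zeta})/F_s(x)$ for every $w$. So if $t$ is a maximizing knot, then $x$ maximizes $F_s$.

In this limit the soft equation becomes $x=x_0:=1-2/s$. The jump equation becomes
$$N_s(x):=x^2-\{(s-1)(s-3)-2/s\}x+(s-1)^2+1=0.$$
By (8), $F_s'(x)$ has the sign of $(x_0-x)N_s(x)$.

*Step 2: the limit problem.* A positive root of $N_s$ requires $(s-1)(s-3)>2(s-1)$, that is, $s>5$. Both roots then exceed $1$, and the larger root $x_+$ exceeds $s-1$. The only candidate maximizers are $x_0$ and $x_+$.

Put $j=(s-2)/(s-1)$, $\xi=x/x_0$, $u=j(\xi-1)$ and $\theta=(2s+u)/(2s+2u)$. Substitution gives
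$$\Lambda:=\log\frac{F_s(x)}{F_s(x_0)}=j\log\xi-\log(1+\theta u).$$
At $x_+$ we have $\xi>s(s-1)/(s-2)>5$. Starting there, increase $s$ with $u/s$ fixed. Then $\theta$ is fixed and $\xi$ increases. Using $\theta u<\xi-1$,
$$\begin{aligned}s\frac{d\Lambda}{ds}&=j\Big(1-\frac1\xi\Big)-\frac{\theta u}{1+\theta u}+\frac{s}{(s-1)^2}\Big(\log\xi-1+\frac1\xi\Big)\\&>\frac{\log\xi-2+2/\xi}{s-1}>0,\end{aligned}$$
where the last step uses $\log5>8/5$.

So if $F_s(x_+)\ge F_s(x_0)$, then $x_0$ is strictly suboptimal at every larger $s$. Consequently no root of $N_s$ maximizes $F_s$ when $s<s^*$, and $x_0$ does not maximize $F_s$ when $s>s^*$. At $s=6$ and $\xi=16$ we have $\Lambda=\frac45\log16-\log9>0$. Hence $5\le s^*\le6$.

*Step 3: no jump maximizers if $\kappa<\kappa^*$.* Here $\zeta_0>1$. At a jump maximizer, $L_\epsilon=M(H_\epsilon,r)<2H_\epsilon<2$. So $\epsilon L<2$, and $\limsup z/\mu\le\zeta_0$.

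Also $2L\le H+A$, by (9). For $z\ge3\mu$ we have $A/L\le1+\mu/h(y)\le3/2$ and $H/L\to0$. So $z<3\mu$ eventually.

On $z\le3\mu$ we have $V\ge B/10$ eventually. Indeed, (14) gives $V/B=(\mu/z)^2+o(1)$ for $3\mu/2\le z\le3\mu$. For smaller $z$, (5) and (14) give
$$A/B\le\tfrac13+o(1)\qquad(z\le3\mu/2).\tag{15}$$

Since $r>L_\epsilon$, (13) with $u=L$ now yields $\tilde\epsilon A>B/(10C)$. By (5), this is at least $1/\{20g(\mu)\}$, and $g(\mu)=O(\mu^2)$. On the other hand, for fixed $\zeta\in(1,\zeta_0)$, the value of $\epsilon A$ at $z=\zeta\mu$ is exponentially small in $\mu^2$. As $A$ is increasing, it follows that $\zeta_0\le3$ and $z/\mu\to\zeta_0$.

Thus (14) applies with $s=(1+\kappa^2)/(1-\kappa^2)<s^*$. The bound $\tilde\epsilon A>B/(10C)$ then keeps $\epsilon L$ away from zero. By Step 1, a root of $N_s$ maximizes $F_s$. This contradicts Step 2.

*Step 4: no soft maximizers if $\kappa>\kappa^*$.* At a soft maximizer, (13) with $u=H$ gives
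$$\tilde\epsilon\{AC-B^2-H(C-B)\}=B-2A+H.\tag{16}$$
After passing to a subsequence there are two cases.

*Case 1: $y/\mu$ is bounded below by a positive constant.* Note that
$$A-B^2/C=\min_\theta\int_0^\infty(1-\theta u)^2L(t+u)e^{-u}du.$$
Since $L_\epsilon\ge\epsilon L$, (7) gives
$$1>r\ge A_\epsilon-B_\epsilon^2/C_\epsilon\ge\epsilon(A-B^2/C)\ge\epsilon L/K(y).$$
So $\epsilon L$ is bounded, and along a subsequence $z/\mu\to\zeta\in(1,\zeta_0]$. The corresponding $s$ exceeds $s^*$. By (14) and (16), $s^2\epsilon L\to x_0$. This contradicts Steps 1 and 2.

*Case 2: $y_+/\mu\to0$, where $y_+=\max(y,0)$.* The same limit holds on $[t,t+1]$, because $z(t+1)\le z(t)_++1/h(0)$. Uniformly on this interval,
$$\frac{LC}{AC-B^2}\le K(y)\frac{h(y)}{h(z)}\to0.\tag{17}$$
To verify the limit for $y\ge-\mu/2$, use $h(z)\ge\mu/2$ and $K(y)h(y)=O(1+y_+)$. For $y<-\mu/2$, use $h(y)/h(z)=\exp(-\int_y^zm)\le e^{y+1}$ and $K(y)=O(y^2)$.

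By (16) and (17), $\epsilon(AC-B^2)\le\{1+o(1)\}B$ at $t$. By (4), $A$ and $AC-B^2$ grow by factors of at most $e$ and $e^2$ over $[t,t+1]$. So (17) shows that both $L(t+1)$ and $\epsilon L(t+1)C(t+1)$ are $o(B(t))$. Therefore
$$v:=\epsilon L(t+1)=o(\chi),\qquad\text{where}\quad \chi:=\frac{\epsilon B(t)}{2\{1+\epsilon C(t+1)\}}\le\frac14 .$$

On $[t,t+1]$, both $H_\epsilon$ and $L_\epsilon$ lie in $[1-\epsilon,1-\epsilon+v]$. As long as $r\ge1-\epsilon$, (4) and (15) give
$$r'=\frac{(r-L_\epsilon)C_\epsilon+r(B_\epsilon-A_\epsilon)}{C_\epsilon-B_\epsilon}\ge-2v+(1-\epsilon)\chi\ge\frac\chi2 .$$
Since $r(t)=H_\epsilon(t)>1-\epsilon$, this holds on the whole interval. Hence $r\ge1-\epsilon+\chi/4$ on its second half. Integrating (8) gives
$$e^t\{\Pi(t+1)-\Pi(t)\}\ge k_1\chi^2-k_2v^2>0$$
eventually, with absolute constants $k_1,k_2>0$. So $t$ is not a maximizer. This completes the proof for $b$.

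*Step 5: the APE.* The conditions in (i) and (ii) remain true when $\epsilon$ is replaced by $\lambda\epsilon$ with $0<\lambda<1$. So Lemma 2 transfers those conclusions to $a$.

In (iii), the supremum of $b$ over soft statistics is strictly below $\max b$. This follows from continuity in $t$, since no soft statistic is a maximizer and $\Pi$ is eventually strictly decreasing. Now $-a/\sqrt n\le b$ for every statistic, while $-a/\sqrt n\to\max b$ at a fixed maximizer of $b$. For large $n$, that maximizer has smaller APE than every soft statistic. ∎
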